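# Signed Smoothing for Nonconvex Federated Bilevel Optimization: A Tight $\epsilon^{-7/3}$ Rate for Constant-Parameter Single-Loop Methods

Claude

*Autonomous unpublished manuscript*

## Abstract

Single-loop penalty methods for bilevel optimization keep two copies of the lower-level variable and update every variable once per iteration. Under a Polyak–Łojasiewicz (PL) lower level, the best known such methods, including the doubly smoothed method of Zhang, Yu, Lu and Gao, take $O(\epsilon^{-3})$ rounds. Double-loop methods take $\tilde O(\epsilon^{-2})$. We ask how much of this gap can be closed by redesigning the smoothing terms.

We first show that ordinary smoothing cannot beat $\epsilon^{-3}$, however it is tuned. We then give each copy one attracting and one repelling anchor, and filter the upper-level gradient twice. The resulting method finds an $\epsilon$-stationary point of the hyper-objective in $O(\epsilon^{-7/3})$ rounds, with $O(\epsilon^{-5}/K)$ samples on each of $K\le\epsilon^{-8/3}$ clients. The exponent $7/3$ is optimal, over arbitrary warm starts, for a broad class of constant-parameter methods with a bounded number of inner steps. The same class attains $\epsilon^{-2}$ under strong convexity.

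## 1 Introduction

In federated bilevel optimization, $K$ clients jointly solve

$$\min_x\ \Phi(x):=\inf_{y\in Y(x)}f(x,y),\qquad Y(x)=\arg\min_y g(x,y),\tag{1.1}$$

where $f=\frac1K\sum_kf^{(k)}$ and $g=\frac1K\sum_kg^{(k)}$. Fully first-order methods [2, 3] choose a penalty parameter $\rho=O(\epsilon)$ and work with

$$\min_{x,y}\max_z\ F(x,y,z):=h_\rho(x,y)-g(x,z),\qquad h_\rho=\rho f+g.\tag{1.2}$$

When $y$ and $z$ solve their subproblems, $\nabla_xF/\rho$ is within $O(\rho)$ of $\nabla\Phi(x)$.

Zhang, Yu, Lu and Gao [1] recently treated PL lower levels with a *doubly smoothed* method. It ties each of $x,y,z$ by a quadratic term to a running average of its own past, which we call an *anchor*. The method has a single loop and constant parameters. It takes $O(\epsilon^{-3})$ communication rounds.

This exponent comes from lag. If $x$ moves at speed $v$, the copies $y$ and $z$ trail their solution sets by a distance of order $v$. Division by $\rho$ turns the lag into a hypergradient error of order $v/\rho$. Under strong convexity the two copies follow almost the same point, so their lags can cancel. Under the PL condition they may occupy different parts of the solution set, and nothing cancels. An attracting anchor only increases the lag. This leads to our question:

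**What is the best rate of a single-loop method for (1.2) with constant parameters, if its smoothing terms may have either sign?**

*Table 1: Dependence on $\epsilon$ under a PL lower level, each method in its own stationarity measure. For single-machine methods, "Rounds" counts sequential exact gradient evaluations.*

| Algorithms | Single loop | Rounds | Samples per client |
|---|---|---|---|
| **Single-machine setting** | | | |
| Kwon et al. [3] | ✓ | $O(\epsilon^{-3})$ | $O(\epsilon^{-5})$ |
| Chen et al. [4] | ✗ | $\tilde O(\epsilon^{-2})$ | $\tilde O(\epsilon^{-6})$ |
| **Federated setting** | | | |
| FedDS-BVRFO [1] | ✓ | $O(\epsilon^{-3})$ | $O(\epsilon^{-5}/K)$ |
| Algorithm 1 (Corollary 4.6) | ✓ | $O(\epsilon^{-7/3})$ | $O(\epsilon^{-5}/K)$ |
| **Lower bounds** | | | |
| Ordinary smoothing (Theorem 4.9) | ✓ | $\Omega(\epsilon^{-3})$ | – |
| Regular weights (Theorem 4.10) | ✓ | $\Omega(\epsilon^{-7/3})$ | – |

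Two difficulties arise. Cancelling the lag removes almost all damping, which is dangerous along the flat directions of a curved solution set. Moreover, a Lipschitz Hessian lets us predict the moving solution only to order $v^2$, while our rate needs an effective error of order $v^3$. Our contributions are the following.

- **Algorithmic contribution:** We introduce *signed smoothing*, in which two anchors of opposite sign almost cancel the lag. The remaining error is essentially a discrete derivative, which momentum on $x$ suppresses.
- **Theoretical contribution:** We prove the $O(\epsilon^{-7/3})$ rate, with no bound on heterogeneity, and a matching lower bound. To our knowledge, this is the first single-loop rate below $\epsilon^{-3}$ under these assumptions. We also prove that $\epsilon^{-3}$ cannot be improved for ordinary smoothing. Within our class of methods, reaching $\tilde O(\epsilon^{-2})$ requires inner loops of length $\Omega(\log(1/\epsilon))$.

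## 2 Related Work

### 2.1 Federated and Stochastic Bilevel Optimization

The closest works are [1, 3, 4], compared in Table 1. Federated first-order methods for strongly convex lower levels appear in [5]. In the strongly convex case, Ji et al. [6] studied how inner loops affect the dependence on the condition number, and [7] analyzes a single-loop Hessian-free method. Jiang et al. [8] give a single-loop method for PL problems under an additional flatness condition on $f$. The oracle lower bounds of [9, 10] concern strongly convex lower levels and do not distinguish single loops from double loops.

### 2.2 Smoothed Techniques

Smoothed descent ascent was introduced in [11], analyzed under the PL condition in [12], and made two-sided in [13]. Recent algorithm-specific analyses for minimax problems include [14, 15].

We borrow several ideas from other areas. Removing lag with integrators is the internal model principle of control [16], which [17] applies to online optimization. Shaping an error so that a low-pass filter removes it is the idea behind sigma-delta quantization [18]. Our proof treats the algorithm as a feedback loop, as in [19].

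Lower bounds for methods with time-invariant coefficients go back to [20]. Ours use the hard function of Carmon et al. [21] and a tail cutoff like that of Arjevani et al. [22].

## 3 Method

### 3.1 Signed Smoothed Bilevel Objective

Let $\ell$ and $\mu$ be the smoothness and PL constants of Section 4.1. For a small constant $\nu$, set

$$\eta=\frac1\ell,\qquad\gamma=\frac\mu{32},\qquad\beta=\eta\gamma,\qquad\theta=\rho^{1/3},\qquad\omega=\nu\theta .$$

We attach anchors $q,q'$ to $y$ and anchors $r,r'$ to $z$, and use the objective

$$F(x,y,z)+\frac\gamma2\|y-q\|^2-2\gamma\|y-q'\|^2-\frac\gamma2\|z-r\|^2+2\gamma\|z-r'\|^2 .\tag{3.1}$$

The anchors $q,r$ attract and move at rate $\beta+\theta$. The anchors $q',r'$ repel and move at rate $2\beta+\theta$.

To motivate these values, suppose that $y$ moves with constant velocity $v$. An anchor then trails $y$ by $v$ divided by its rate. The gradient needed to sustain the motion satisfies

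$$-\eta\nabla_yF=\Big(1+\frac\beta{\beta+\theta}-\frac{4\beta}{2\beta+\theta}\Big)v=\frac{\theta^2}{(\beta+\theta)(2\beta+\theta)}\,v .$$

The lag thus falls from order $v$ to order $\theta^2v$, which is of order $\rho$ at speed $\theta$.

### 3.2 Proposed Algorithm

Write $W=(x,y,z)$ and $\mathsf G(W)=(\nabla_xF,\nabla_yF,-\nabla_zF)$.

> **Algorithm 1 (signed smoothing).** Initialize $q_0=q_0'=y_0$, $r_0=r_0'=z_0$ and $m_{-1}=\bar m_{-1}=0$. For $t=0,\dots,T-1$:
>
> 1. In one communication round, form an estimate $G_t=(G^x_t,G^y_t,G^z_t)$ of $\mathsf G(W_t)$.
> 2. Update $y$ and its anchors:
> $$y_{t+1}=y_t-\eta G^y_t-\beta(y_t-q_t)+4\beta(y_t-q'_t),$$
> $$q_{t+1}=q_t+(\beta+\theta)(y_t-q_t),\qquad q'_{t+1}=q'_t+(2\beta+\theta)(y_t-q'_t).$$
> 3. Update $(z,r,r')$ by the same formulas, using $G^z_t$.
> 4. Update $x$:
> $$m_t=(1-\theta)m_{t-1}+\theta G^x_t/\rho,\qquad\bar m_t=(1-\theta)\bar m_{t-1}+\theta m_t,\qquad x_{t+1}=x_t-\omega\bar m_t .$$

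With exact gradients, we take $G_t=\mathsf G(W_t)$. With stochastic gradients, we use the STORM estimator [23]:

$$G_0=\mathsf G(W_0;S_0),\qquad G_t=\mathsf G(W_t;S_t)+(1-\omega\rho)\big(G_{t-1}-\mathsf G(W_{t-1};S_t)\big).\tag{3.2}$$

Here $\mathsf G(\cdot\,;S_t)$ averages over all clients. Each client draws $b$ fresh samples in rounds $t\ge1$, and $\lceil b/(\omega\rho)\rceil$ samples in round $0$.

## 4 Theoretical Analysis

### 4.1 Assumptions

Fix $0<\mu\le\ell$ and $\Delta>0$.

**Assumption 4.1.** The maps $\nabla f$, $\nabla g$ and $\nabla^2g$ are $\ell$-Lipschitz, and $\|\nabla_2f\|\le\ell$.

**Assumption 4.2.** There is $\bar\rho>0$ such that, for all $\rho\in[0,\bar\rho]$ and all $x,y$, the value $h^*_\rho(x)=\inf_yh_\rho(x,y)$ is finite and

$$\|\nabla_2h_\rho(x,y)\|^2\ge2\mu\big(h_\rho(x,y)-h_\rho^*(x)\big).$$

**Assumption 4.3.** We have $\Phi(x_0)-\inf\Phi\le\Delta$. Each of $y_0,z_0$ is within distance $\rho$ of $Y(x_0)$.

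**Assumption 4.4.** The stochastic gradients of $f^{(k)}$ and $g^{(k)}$ are unbiased, have variance at most $\sigma^2$, and are $\ell$-Lipschitz in mean square. Samples are independent.

Assumption 4.2 is the condition of [3, 4]. It concerns the averaged functions, whereas [1] assumes the PL condition for $h_\rho$ and for each $g^{(k)}$. The analysis in [1] also uses a warm start of accuracy $O(\epsilon)$.

### 4.2 Convergence Rate

Let $\xi_t=G_t-\mathsf G(W_t)$ be the estimation error.

**Theorem 4.5.** *There are $\nu,\rho_0,C>0$, depending only on $\ell,\mu,\Delta$, with the following property. Let Assumptions 4.1–4.3 hold, and suppose that*

$$0<\rho\le\min\{\rho_0,\bar\rho\},\qquad T\le\frac1{\omega\rho^2},\qquad\sum_{t<T}\|\xi_t\|^2\le\omega\theta^4 .$$

*Then Algorithm 1 satisfies*

$$\frac1T\sum_{t<T}\|\nabla\Phi(x_t)\|^2\le\frac C{\nu\rho^{1/3}T},\qquad\sum_{t<T}\|W_{t+1}-W_t\|^2\le C\omega .$$

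**Corollary 4.6.** *Let Assumptions 4.1–4.4 hold and let $\epsilon$ be small enough. Use (3.2) with*

$$\rho=\Theta(\epsilon),\qquad T=\Big\lfloor\frac1{\omega\rho^2}\Big\rfloor=O(\epsilon^{-7/3}),\qquad b=\Big\lceil\Theta\Big(\frac{1+\sigma^2}{K\epsilon^{8/3}}\Big)\Big\rceil .$$

*Then $\frac1T\sum_{t<T}\|\nabla\Phi(x_t)\|^2\le\epsilon^2$ with probability at least $0.99$. Each client draws $O\big(\epsilon^{-7/3}+(1+\sigma^2)/(K\epsilon^5)\big)$ samples.*

**Remark 4.7. (Fewer rounds at the same sample cost.)** Corollary 4.6 keeps the $\epsilon^{-5}/K$ sample complexity of [1] and saves a factor $\epsilon^{-2/3}$ in rounds. It uses minibatches in place of local steps, and its guarantee holds in probability. We do not track the dependence on $\ell/\mu$ and claim no improvement in it.

### 4.3 Lower Bounds

**Definition 4.8.** A *constant-parameter method with $N$ inner evaluations* is a deterministic method of the following form.

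- In iteration $t$ it evaluates $\nabla_yF$ and $\nabla_zF$ at $N$ successive points $(x_t,y,z)$. The last of these is $W_t$, where it also evaluates $\nabla_xF$.
- Each queried $y$ lies in $y_0$ plus the span of the earlier values of $\nabla_yF$, and likewise for $z$. The coefficients are unrestricted and may be adaptive.
- The upper-level update is
$$x_{t+1}=x_0-\sum_{i\le t}\alpha_{t-i}\nabla_xF(W_i),\tag{4.1}$$
where the weights $\alpha_j$ depend only on $j,\rho,\epsilon,\ell,\mu,\Delta$.

For $M\ge1$, the weights are *$M$-regular* if $0\le\alpha_j\le M\alpha_i$ whenever $\lfloor j/2\rfloor\le i\le j$.

Regularity says that a gradient's weight grows by at most a factor $M$ while its age doubles. Nonnegative nonincreasing weights are $1$-regular. Heavy-ball and Nesterov momentum are $2$-regular. Algorithm 1 has $N=1$ and $4$-regular weights $\alpha_j=\nu\sum_{i\le j}(i+1)(1-\theta)^i$.

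With one client and exact gradients, the method of [1] has $N=1$ and the upper-level update

$$x_{t+1}=x_t-\eta_x\big(\nabla_xF(W_t)+\gamma_1(x_t-p_t)\big),\qquad p_{t+1}=p_t+\eta_p(x_{t+1}-p_t),$$

started from $p_0=x_0$. When $\eta_x\gamma_1$ and $\eta_p$ lie in $[0,1]$, its gradient-free part only forms convex combinations. Hence $0\le\alpha_j\le\alpha_0$.

In the next two theorems, $\ell,\mu,\Delta,c$ are suitable numerical constants, $\rho\in(0,1]$ and $\epsilon\in(0,1/4]$. An *instance* is a one-client problem with a starting point that satisfies Assumptions 4.1–4.3.

**Theorem 4.9.** *If $N=1$ and $|\alpha_j|\le\alpha_0$ for all $j$, there is an instance on which*

$$\|\nabla\Phi(x_t)\|>\epsilon\quad\text{for all }t\le\frac c{\rho\epsilon^2}.$$

**Theorem 4.10.** *If the weights are $M$-regular, there is an instance on which*

$$\|\nabla\Phi(x_t)\|>\epsilon\quad\text{for all }t\le\frac c{\epsilon^2}\max\Big\{1,\frac1{M(2^N\rho)^{1/3}}\Big\}.$$

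The next statement is a variant of known single-loop results [6, 7]. We include it to show that the lower bounds are caused by the PL relaxation.

**Proposition 4.11.** *Let Assumptions 4.1–4.3 hold, and let $g(x,\cdot)$ be $\mu$-strongly convex. Run gradient descent ascent on $F$ with step $1/\ell$ for $y,z$ and step $\nu/\rho$ for $x$, where $\nu$ is a small constant. Then*

$$\frac1T\sum_{t<T}\|\nabla\Phi(x_t)\|^2=O\Big(\frac1T+\rho^2\Big).$$

**Remark 4.12. (Tight exponents.)** Take $\rho=O(\epsilon)$, as penalty methods do to control their bias. Theorem 4.9 gives $\Omega(\epsilon^{-3})$ iterations for ordinary smoothing. Theorem 4.10 gives $\Omega(\epsilon^{-7/3})$ for bounded $M$ and $N$, which matches Theorem 4.5.

**Remark 4.13. (Inner loops are necessary.)** For bounded $M$, Theorem 4.10 allows $\tilde O(\epsilon^{-2})$ iterations only if $N=\Omega(\log(1/\epsilon))$. For every $N$, it forces $\Omega(\epsilon^{-2}\log(1/\epsilon))$ gradient evaluations in total.

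**Remark 4.14. (Scope.)** In the hard instances, $y_0$ and $z_0$ are exact lower-level solutions at distance at most $3$ from each other. The lower bounds therefore concern guarantees that hold from every warm start, as Theorem 4.5 does. We do not prove them under the restriction $y_0=z_0$, for methods that mix the two copies, or for adaptive upper-level steps. The instances of Theorem 4.9 also have Lipschitz $\nabla^2f$, as assumed in [1]. One of the two instances of Theorem 4.10 has no such bound uniform in $\epsilon$.

Appendix A sketches the arguments, and Appendices B–E contain the proofs.

## 5 Conclusion

Under a PL lower level, the speed of a single-loop penalty method is limited by the lag of its two lower-level copies. Signed smoothing removes most of this lag and improves the round complexity from $\epsilon^{-3}$ to $\epsilon^{-7/3}$. No method of Definition 4.8 with regular weights, bounded inner loops and $\rho=O(\epsilon)$ does better from all warm starts. The results are theoretical, and we report no experiments. The optimal dependence on the condition number and the case $y_0=z_0$ remain open.

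## A Proof Sketch

**Smoothing analysis.** Near the solution set, the lower-level Hessian has a spectral gap. In the curved directions, each copy follows a stable linear system driven by the acceleration of $x$. In the flat directions, the damping $\theta$ suffices as long as all steps are much shorter than $\theta$. The tracking error is then of order $\theta^2$ (Lemma B.4). Summation by parts gains one more factor $\theta$ after filtering (Lemma B.5).

**Final proof.** Since $\theta^3=\rho$, the filtered error is small even after division by $\rho$. The descent lemma then bounds the hypergradients. This bound keeps the steps short and closes an induction.

**Lower bounds.** If the weights are small, the method is slow on a single-level problem. If they are large, its iterates are far apart. A bump of radius $\lambda$, hidden in unexplored lower-level coordinates, can change $\nabla_xF$ by order $\lambda^3$. Once $\lambda^3\gtrsim\rho$, such bumps override the true hypergradient.

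## B Smoothed Lemmas

In Appendices B and C, $C$ and $O(\cdot)$ hide constants depending only on $\ell,\mu,\Delta$. We choose a small $\iota\in(0,1]$, then a small $\nu\le1$, then a small $\rho_0\le\nu$. No hidden constant depends on these three choices.

Let $h$ stand for either $g$ or $h_\rho$, and let $h^*(x)=\min_yh(x,y)$. A smooth $\mu$-PL function has minimizers and satisfies the error bound [24]

$$\operatorname{dist}\big(y,\arg\min h(x,\cdot)\big)\le\|\nabla_2h(x,y)\|/\mu.\tag{B.1}$$

In particular, every point of $Y(x)$ is within $(\ell/\mu)\|x-x'\|$ of $Y(x')$.

If $y$ minimizes $h(x,\cdot)$, the PL inequality gives $0\le h(x',y)-h^*(x')\le C\|x'-x\|^2$. Hence $\nabla h^*(x)=\nabla_1h(x,y)$. Finally, for any points $w,w'$ of the $(x,y)$-space, Assumption 4.1 gives

$$\nabla h(w')-\nabla h(w)=\nabla^2g(w)(w'-w)+O\big((\|w'-w\|+\rho)\|w'-w\|\big).\tag{B.2}$$

Write $H=\nabla^2_{22}g$, and let $B$ be the Jacobian of $\nabla_2g$ with respect to $x$. Let $\mathcal N=\{(x,y):\operatorname{dist}(y,Y(x))\le\mu/(8\ell)\}$.

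**Lemma B.1.** *On $\mathcal N$, the spectrum of $H$ lies in $[-\mu/8,\mu/8]\cup[7\mu/8,\ell]$. Let $Q$ and $P=I-Q$ be the spectral projectors of these two intervals, and put*

$$\tilde H=HP+\ell Q,\qquad J=-\tilde H^{-1}PB .$$

*Then $P,Q,\tilde H,J$ are bounded by $C$ and $C$-Lipschitz on $\mathcal N$. Moreover, $\|QH\|+\|QB\|\le C\operatorname{dist}(y,Y(x))$.*

*Proof.* First let $y\in Y(x)$, so that $H\succeq0$. Expanding the PL inequality along an eigenvector with eigenvalue $\lambda$ gives $\lambda^2\ge\mu\lambda$. So the spectrum lies in $\{0\}\cup[\mu,\ell]$, and $QH=0$.

For a unit vector $e$, choose $y_s\in Y(x+se)$ with $\|y_s-y\|\le Cs$. Then $sBe+H(y_s-y)=O(s^2)$. Applying $Q$ and letting $s\to0$ gives $QB=0$.

The statement about the spectrum on $\mathcal N$ follows from Weyl's inequality. We have

$$Q=\frac1{2\pi i}\oint_{|\zeta|=\mu/2}(\zeta-H)^{-1}d\zeta,$$

so the resolvent identity shows that $Q$ is Lipschitz. The same follows for $P,\tilde H,J$. The Lipschitz maps $QH$ and $QB$ vanish when $y\in Y(x)$, which gives the last bound. ∎

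**Lemma B.2.** *Let $s=\nabla_2h(x,y)$. If $\|s\|+\rho$ is small enough, then $\operatorname{dist}(y,Y(x))\le C(\|s\|+\rho)$, the point $(x,y)$ lies in $\mathcal N$, and*

$$\|Qs\|+\|\nabla_1h(x,y)-\nabla h^*(x)+J^\top s\|\le C(\|s\|+\rho)\|s\|.$$

*Proof.* The distance bound follows from (B.1) and $\|\nabla_2g\|\le\|s\|+\rho\ell$.

Let $\bar y$ be a nearest minimizer of $h(x,\cdot)$ and put $e=y-\bar y$, so that $\|e\|\le\|s\|/\mu$. By (B.2), up to errors $O((\|s\|+\rho)\|s\|)$,

$$s=He,\qquad\nabla_1h(x,y)-\nabla h^*(x)=B^\top e .$$

We have $B^\top+J^\top H=B^\top Q$. The claim now follows from the bounds on $QH$ and $QB$. ∎

The next lemma is essentially contained in [3, 4]. We prove it because we do not assume that $\nabla^2f$ is Lipschitz.

**Lemma B.3.** *The gradient of $\Phi$ exists and is $C$-Lipschitz. For small $\rho$, the function $\Phi_\rho=(h^*_\rho-g^*)/\rho$ satisfies $\|\nabla\Phi_\rho-\nabla\Phi\|\le C\rho$.*

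*Proof.* Let $y\in Y(x)$, so that $\nabla_2h_\rho=\rho\nabla_2f$. The PL inequality and Lemma B.2 give

$$0\le f(x,y)-\Phi_\rho(x)\le C\rho,\qquad\nabla\Phi_\rho(x)=(\nabla_1f+J^\top\nabla_2f)(x,y)+O(\rho).$$

As $\rho\to0$, the functions $\Phi_\rho$ converge uniformly to $\Phi$, and their gradients converge uniformly. Hence $\nabla\Phi(x)=(\nabla_1f+J^\top\nabla_2f)(x,y)$ for every $y\in Y(x)$. This expression is Lipschitz on $\mathcal N$, and $Y$ is Lipschitz in Hausdorff distance. ∎

We now study one copy. We call it $y$ and its objective $h$; the argument for $z$ is identical. A subscript $t$ on a matrix denotes its value at $(x_t,y_t)$. Put

$$\delta_t=x_{t+1}-x_t,\qquad\delta_{-1}=0,\qquad s_t=\nabla_2h(x_t,y_t).$$

Let $\hat s_t$ be the estimate of $s_t$ used by the algorithm, so that $\|\hat s_t-s_t\|\le\|\xi_t\|$. Define

$$v_t=-\beta(y_t-q_t)+4\beta(y_t-q'_t),\qquad a_t=-2\beta^2(y_t-q_t)+4\beta^2(y_t-q'_t).$$

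Substitution into Step 2 gives $v_0=a_0=0$ and

$$\begin{aligned}y_{t+1}-y_t&=v_t-\eta\hat s_t,\\ v_{t+1}&=(1-\theta)v_t+a_t-3\beta\eta\hat s_t,\\ a_{t+1}&=(1-\theta)a_t-2\beta^2\eta\hat s_t.\end{aligned}\tag{B.3}$$

For a sequence $u$, write

$$\|u\|_n^2=\sum_{t=0}^n\|u_t\|^2,\qquad\dot u_t=u_t-u_{t-1}\quad(u_{-1}=0),\qquad(\mathcal Lu)_t=\theta\sum_{i\le t}(1-\theta)^{t-i}u_i .$$

Young's convolution inequality gives $\|\mathcal Lu\|_n\le\|u\|_n$. Since $\delta=-\omega\mathcal Lm$ and $\dot\delta_t=-\omega\theta(m_t-\bar m_{t-1})$, we have

$$\theta\|\delta\|_n+\|\dot\delta\|_n\le3\omega\theta\|m\|_n.\tag{B.4}$$

The next two lemmas assume that the steps before time $n$ are short:

$$\|\delta_t\|+\|y_{t+1}-y_t\|+\|s_t\|+\rho\le\iota\theta\qquad\text{for all }t<n.\tag{$\mathcal H_n$}$$

Together with $\|s_0\|\le C\rho$, this gives $\|s_t\|\le C\theta$ for all $t\le n$. So Lemma B.2 applies at these times. Set

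$$\mathcal V=\omega\theta\|m\|_n+\|\xi\|_n/\theta+\rho .$$

**Lemma B.4.** *Under $(\mathcal H_n)$, the quantity $\mathcal S=\|s\|_n+\|a\|_n+\theta\|v\|_n$ satisfies $\mathcal S\le C\mathcal V$.*

*Proof.* For $t<n$, Lemmas B.1 and B.2 give three facts:

- The matrices $P,Q,\tilde H,J$ change by $O(\iota\theta)$ from time $t$ to time $t+1$.
- The matrices $Q_tH_t$ and $Q_tB_t$ are $O(\iota\theta)$.
- We have $\|Q_ts_t\|\le C\iota\theta\|s_t\|$.

*Flat directions.* Applying $Q_{t+1}$ to (B.3) gives

$$\begin{aligned}\|Q_{t+1}a_{t+1}\|&\le(1-\theta)\|Q_ta_t\|+C\iota\theta(\|s_t\|+\|a_t\|)+C\|\xi_t\|,\\ \|Q_{t+1}v_{t+1}\|&\le(1-\theta)\|Q_tv_t\|+\|Q_ta_t\|+C\iota\theta(\|s_t\|+\|a_t\|+\|v_t\|)+C\|\xi_t\|.\end{aligned}$$

We unroll the two recursions in turn and use Young's inequality:

$$\|Qa\|_n+\theta\|Qv\|_n\le C\iota\mathcal S+C\mathcal V.\tag{B.5}$$

*Curved directions.* Put $\tilde v_t=P_tv_t-J_t\delta_{t-1}$ and $E_t=(s_t,\tilde v_t,P_ta_t)$. Using (B.2), $PH=\tilde HP$ and $PB=-\tilde HJ$, we get

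$$s_{t+1}=s_t+\tilde H_t(P_tv_t-J_t\delta_t-\eta s_t)+O\big(\iota\theta(\|\delta_t\|+\|v_t\|+\|s_t\|)+\|\xi_t\|\big).$$

Next apply $P_{t+1}$ to the last two lines of (B.3), and write $\theta P_tv_t=\theta\tilde v_t+\theta J_t\delta_{t-1}$. Altogether, $E_{t+1}=\mathcal A(\tilde H_t)E_t+R_t$, where

$$\mathcal A(\tilde H)=\begin{pmatrix}I-\eta\tilde H&\tilde H&0\\-3\beta\eta I&I&I\\-2\beta^2\eta I&0&I\end{pmatrix}$$

and

$$\|R_t\|\le C\Big(\iota\theta\|v_t\|+\theta\big(\|E_t\|+\|a_t\|+\|\delta_t\|+\|\delta_{t-1}\|\big)+\|\dot\delta_t\|+\|\xi_t\|\Big).$$

For a scalar $\lambda\in[\mu/2,\ell]$, we have $16\beta\le\eta\lambda\le1$ and

$$\det\big((1+\zeta)I-\mathcal A(\lambda)\big)=\zeta^3+\eta\lambda(\zeta+\beta)(\zeta+2\beta).$$

At $\zeta=0,-\beta,-4\beta,-1$, this cubic has signs $+,-,+,-$. So all eigenvalues of $\mathcal A(\lambda)$ lie in $(0,1)$. By compactness, there is $k=k(\ell,\mu)$ with $\|\mathcal A(\lambda)^k\|\le1/4$ on the whole interval.

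Diagonalizing $\tilde H_t$ gives $\|\mathcal A(\tilde H_t)^k\|\le1/4$. Since $\tilde H_t$ changes by $O(\theta)$ per step, a product of $k$ consecutive matrices $\mathcal A(\tilde H_t)$ has norm at most $1/2$ when $\theta$ is small. Longer products therefore decay geometrically. Young's inequality, $\|E_0\|\le C\rho$ and (B.4) now give

$$\|E\|_n\le C(\iota+\theta)\mathcal S+C\theta\|E\|_n+C\mathcal V.\tag{B.6}$$

*Combination.* By the definition of $E$,

$$\mathcal S\le C\|E\|_n+\|Qa\|_n+\theta\|Qv\|_n+C\theta\|\delta\|_n .$$

With (B.4)–(B.6), this yields $\mathcal S\le C(\iota+\theta)\mathcal S+C\mathcal V$. The claim follows for small $\iota$ and $\theta$. ∎

**Lemma B.5.** *Let $e_t=\nabla_1h(x_t,y_t)-\nabla h^*(x_t)$. Under $(\mathcal H_n)$, we have $\|\mathcal Le\|_n\le C\theta\mathcal V$.*

*Proof.* For $t\le n$, Lemma B.2 gives

$$e_t=-J_t^\top\hat s_t+O(\theta\|s_t\|+\|\xi_t\|).$$

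Put $u_t=J_t^\top a_{t+1}$ and $u_{-1}=0$. The last line of (B.3) and $\|J_t-J_{t-1}\|\le C\theta$ give

$$-2\beta^2\eta\,J_t^\top\hat s_t=\big[u_t-(1-\theta)u_{t-1}\big]+O(\theta\|a_t\|).$$

Under $\mathcal L$, the bracket telescopes to $\theta u_t$. Also $\|u_t\|\le C(\|a_t\|+\|s_t\|+\|\xi_t\|)$. Hence $\|\mathcal Le\|_n\le C\theta\mathcal S+C\|\xi\|_n$, and Lemma B.4 finishes the proof. ∎

## C Proof of Theorem 4.5 and Corollary 4.6

**Proof of Theorem 4.5.** We prove $(\mathcal H_n)$ for both copies by induction on $n$. It is vacuous for $n=0$. Assume it for some $n<T$, and write $D_t=\nabla\Phi(x_t)$.

*The direction of the upper-level step.* With $e^y,e^z$ as in Lemma B.5,

$$G^x_t/\rho=\nabla\Phi_\rho(x_t)+(e^y_t-e^z_t+\xi^x_t)/\rho .$$

The hypotheses give $\|\xi\|_n/\rho\le\omega^{-1/2}$ and $\rho\sqrt{n+1}\le\omega^{-1/2}$. Since $\theta^3=\rho$, it follows that $\theta\mathcal V/\rho\le\nu\|m\|_n+2\omega^{-1/2}$. Lemmas B.3 and B.5 therefore give

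$$\|m-\mathcal LD\|_n\le C\nu\|m\|_n+C\omega^{-1/2}.\tag{C.1}$$

For small $\nu$, this implies $\|m\|_n\le2\|D\|_n+C\omega^{-1/2}$.

The sequence $u=D-\mathcal LD$ satisfies $u_0=(1-\theta)D_0$ and $u_t=(1-\theta)(u_{t-1}+D_t-D_{t-1})$. Smoothness of $\Phi$ gives $\|D_0\|^2\le C\Delta$ and $\|D_t-D_{t-1}\|\le C\omega\|\bar m_{t-1}\|$. Hence

$$\|u\|_n\le C\theta^{-1/2}+C\nu\|m\|_n .$$

We have $\bar m-D=\mathcal L(m-\mathcal LD)-\mathcal Lu-u$. For small $\nu$, we conclude that

$$\|\bar m-D\|_n\le\tfrac12\|D\|_n+C\omega^{-1/2}.\tag{C.2}$$

*Descent.* For small $\omega$, the descent lemma gives

$$\Phi(x_{t+1})\le\Phi(x_t)-\frac\omega2\|D_t\|^2+\frac\omega2\|\bar m_t-D_t\|^2 .$$

Summing over $t\le n$ and using (C.2) yields $\|D\|_n^2\le\frac12\|D\|_n^2+C/\omega$. Consequently,

$$\|D\|_n+\|m\|_n\le C\omega^{-1/2},\qquad\mathcal V\le C\theta\sqrt\omega .\tag{C.3}$$

The second bound uses $\rho\le\nu$.

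*Closing the induction.* By (B.3), (B.4), (C.3) and Lemma B.4,

$$\|\delta\|_n+\|v\|_n\le C\sqrt\omega,\qquad\|\dot\delta\|_n+\|\dot v\|_n+\|s\|_n+\|\xi\|_n\le C\theta\sqrt\omega .\tag{C.4}$$

Every sequence satisfies

$$\|u_n\|^2=\sum_{t\le n}\langle\dot u_t,u_t+u_{t-1}\rangle\le2\|u\|_n\|\dot u\|_n .$$

Hence $\|\delta_n\|+\|v_n\|\le C\sqrt{\omega\theta}=C\sqrt\nu\,\theta$. So the left side of the short-step condition at time $n$ is at most $C\sqrt\nu\,\theta+\theta^3$. This is at most $\iota\theta$ for small $\nu$ and $\rho_0$, which proves $(\mathcal H_{n+1})$.

Both claims of the theorem follow from (C.3) and (C.4) with $n=T-1$. ∎

**Proof of Corollary 4.6.** Write $\lambda=\omega\rho$. By (3.2), $\xi_t-(1-\lambda)\xi_{t-1}$ has conditional mean zero. By Assumption 4.4, its conditional second moment is at most

$$\frac C{Kb}\big(\lambda^2\sigma^2+\|W_t-W_{t-1}\|^2\big).$$

Also $\mathbb E\|\xi_0\|^2\le C\lambda\sigma^2/(Kb)$.

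Let $I_t$ be the indicator of the event $\sum_{i<t}\|\xi_i\|^2\le\omega\theta^4$. It is nonincreasing in $t$ and is determined before $S_t$ is drawn. Theorem 4.5, applied up to the last $t<T$ with $I_t=1$, gives

$$\sum_{1\le t<T}I_t\|W_t-W_{t-1}\|^2\le C\omega$$

on every sample path. We sum the resulting recursion for $\mathbb E[I_t\|\xi_t\|^2]$ and use $T\lambda^2\le\omega$:

$$\mathbb E\sum_{t<T}I_t\|\xi_t\|^2\le\frac C{\lambda Kb}\big(\lambda\sigma^2+T\lambda^2\sigma^2+\omega\big)\le\frac{C(1+\sigma^2)}{\rho Kb}.$$

If $\sum_{t<T}\|\xi_t\|^2$ exceeds $\omega\theta^4$, then so does $\sum_{t<T}I_t\|\xi_t\|^2$. By Markov's inequality, this has probability at most $C(1+\sigma^2)/(\nu\rho^{8/3}Kb)$. The choice of $b$ makes it at most $0.01$.

Otherwise Theorem 4.5 bounds the average squared hypergradient by $C\rho^2$, which is at most $\epsilon^2$ by the choice of $\rho$. Each client draws $O(Tb)$ samples. ∎

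## D Proofs of the Lower Bounds

In this appendix, $C$ is a numerical constant and $c_0\le1/4$ is a small numerical constant. We write $x[k]$ for a coordinate of $x$. Fix two smooth functions:

- $\chi:\mathbb R\to[0,1]$ equals $1$ on $(-\infty,1]$ and $0$ on $[2,\infty)$.
- $\phi$ is odd, equals the identity on $[-1,1]$, is constant on $[2,\infty)$, and satisfies $0\le\phi'\le1$.

Every instance starts at $x_0=0$, and $f$ depends on $x$ only. Thus $\Phi=f$, and Assumption 4.2 reduces to the PL condition for $g$. We use two kinds of lower level.

*Trivial lower level.* Take $g=\frac12y^2$ and $y_0=z_0=0$. The copies never move, and $\nabla_xF=\rho\nabla f$.

*Switched lower level.* The lower variable is $(w,u)$ with $w\in\mathbb R$, and

$$g=\tfrac12\|R\|^2,\qquad R=Au-\chi(w)V(x,u).\tag{D.1}$$

Here $A$ is square with singular values in $[1/2,3/2]$, $\|\partial_uV\|\le1/4$, and $V(0,0)=0$. By the contraction principle, $R$ has a zero in $u$, so $g^*=0$. Also $\|\nabla_ug\|\ge\|R\|/4$, so $g$ is PL with $\mu=1/16$.

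We start from the exact solutions $y_0=(3,0)$ and $z_0=(0,0)$. The copy $y$ has zero gradient and never moves. The copy $z$ keeps $w=0$. Hence

$$\nabla_xF=\rho\nabla f(x)-\nabla_1g(x,z).\tag{D.2}$$

### D.1 Proof of Theorem 4.9

**Case 1: $\alpha_0\le2/c_0^2$.** Use the trivial lower level and $f(x)=2\phi(\epsilon x)$ on $\mathbb R$. Then $|x_t|\le2\epsilon\rho\alpha_0t$. The derivative $f'$ equals $2\epsilon$ on $[-1/\epsilon,1/\epsilon]$, and $x_t$ lies in this interval for $t\le c_0^2/(4\rho\epsilon^2)$.

**Case 2: $\alpha_0>2/c_0^2$.** For any $T$, we construct an instance with $\|\nabla f(x_t)\|\ge1/2$ for all $t\le T$. Let $x$ have coordinates $\star,0,1,\dots,T$, and put

$$f(x)=2\phi(x[\star]/2)+\tfrac12\big(x[0]+\tfrac12\big)^2+\tfrac12\sum_{k\ge1}x[k]^2 .$$

Use (D.1) with $u\in\mathbb R^T$, $A=I$ and $V_k=c_0\chi_kL_k$, where

$$L_k=\phi(x[k-1])+x[k],\qquad\chi_k=\chi\Big(\sum_{i\ge k}\big(x[i]^2+u[i]^2\big)\Big).$$

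*The instance is admissible.* At a given point, call $k$ active if the argument of $\chi_k$ is at most $2$. Inactive indices contribute nothing to $V$ or its derivatives. The active indices form a final segment, so $\sum_{k\text{ active}}(u[k]^2+L_k^2)\le C$. Each $\chi_k$ has derivatives of order at most three bounded by $C$. Thus $\|\partial_uV\|\le Cc_0\le1/4$.

Fix a unit direction. Let $b_k$ be $|u[k]|+|L_k|$ plus the absolute values of the direction's components on $u[k]$, $x[k-1]$ and $x[k]$. In this direction, the derivatives of order at most three of

$$-\chi(w)u[k]V_k+\tfrac12\chi(w)^2V_k^2$$

are at most $Cb_k^2$. These functions sum to $g-\frac12\|u\|^2$, and $\sum_{k\text{ active}}b_k^2\le C$. So $\nabla^2g$ and $\nabla^3g$ are bounded independently of $T$.

*The trajectory.* We claim that at time $t$, $x[k]=u[k]=0$ for all $k\ge\max\{t,1\}$. Suppose this holds at time $t$. Then $R_k=0$ for $k>t$, and the cutoffs have zero derivative in every coordinate that vanishes. So the gradients in $x[k]$ and $u[k]$ vanish for $k>t$, which gives the claim at time $t+1$.

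For $t\ge1$, the first nonzero gradient in $x[t]$ therefore occurs at time $t$. By (D.2), it equals $-c_0^2\phi(x_t[t-1])$. Put $\lambda_t=|x_t[t-1]|$. Then

$$\lambda_1=\alpha_0\rho/2,\qquad\lambda_{t+1}=\alpha_0c_0^2\,\phi(\lambda_t)\ge2\min\{\lambda_t,1\}.$$

Since $2^{t-1}\ge t$, we get $\lambda_t\ge\min\{\alpha_0\rho t/2,\,2\}$. Also $|x_t[\star]|\le\alpha_0\rho t$.

If $\alpha_0\rho t\le2$, coordinate $\star$ of $\nabla f(x_t)$ equals $1$. Otherwise $\lambda_t\ge1$, and coordinate $t-1$ has magnitude at least $1/2$. ∎

### D.2 Proof of Theorem 4.10

Put

$$\lambda=\big(3\cdot2^N\rho/c_0^2\big)^{1/3},\qquad\tau=\Big\lfloor\frac1{184M\lambda}\Big\rfloor .$$

**Case 1: $\rho\alpha_j\le4M\lambda$ for all $j<\tau$.** Let $\operatorname{prog}_a(x)$ be the largest $i$ with $|x[i]|>a$, or $0$ if there is none. We use the function of [21] in the form of [22, Lemma 2]. For each $d$, there is $\Psi:\mathbb R^d\to\mathbb R$ such that:

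- $\Psi(0)-\inf\Psi\le12d$.
- $\nabla\Psi$ is $152$-Lipschitz, and $\|\nabla\Psi(x)\|_\infty\le23$.
- $\operatorname{prog}_0(\nabla\Psi(x))\le\operatorname{prog}_{1/2}(x)+1$.
- $\|\nabla\Psi(x)\|>1$ whenever $\operatorname{prog}_1(x)<d$.

Take the trivial lower level, $d=\lfloor\epsilon^{-2}\rfloor$ and $f(x)=\epsilon^2\Psi(x/\epsilon)$. Let $t_k$ be the first time with $\operatorname{prog}_{1/2}(x_t/\epsilon)\ge k$.

Coordinates beyond $k$ receive no gradient before time $t_k$. By (4.1), up to time $t_k+\tau$ these coordinates of $x_t/\epsilon$ have magnitude at most $23\cdot4M\lambda\tau\le1/2$. Hence $t_{k+1}\ge t_k+\tau+1$.

It follows that $\|\nabla f(x_t)\|>\epsilon$ for all $t<d(\tau+1)$. Since $\tau+1\ge\max\{1,1/(184M\lambda)\}$, this is the required bound.

**Case 2: $\rho\alpha_j>4M\lambda$ for some $j<\tau$.** Here $\tau\ge1$, so $\lambda<1$. For any $T$, we construct an instance with $\|\nabla f(x_t)\|\ge1/\sqrt2$ for all $t\le T$.

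Take the least such $j$, and put $n=\lfloor j/2\rfloor$. Regularity and minimality give

$$\rho\alpha_i\ge4\lambda\quad(n\le i\le2n),\qquad\sum_{i<n}\rho\alpha_i\le1 .$$

*A well-separated trajectory.* Let $x$ have coordinates $\star,0,1,\dots,T$, with basis vectors $\mathbf e_k$. Define

$$\Gamma_t=\sum_{k\ge0:\ 0\le t-k(n+1)\le2n}\mathbf e_k,\qquad\bar x_t=-\rho\sum_{i<t}\alpha_{t-1-i}\Gamma_i .$$

At most two terms occur in $\Gamma_t$, so $\|\Gamma_t\|\le\sqrt2$.

For $t\ge n$, choose $k$ with $i:=t-k(n+1)\in[n,2n]$. Coordinate $k$ of $\bar x$ is nonincreasing up to time $t+1$, and its last decrease is $\rho\alpha_i\ge4\lambda$. Therefore every $\bar x_t$ with $t>n$ is at distance at least $4\lambda$ from all other points of the trajectory.

Put

$$f(x)=\phi(x[0])+\big(1-\phi'(x[0])\big)\phi(x[\star]).$$

Since $\bar x_t[\star]=0$, we have $1/\sqrt2\le\|\nabla f(\bar x_t)\|\le1$ for all $t$. For $t\le n$, we have $|\bar x_t[0]|\le1$, and so $\nabla f(\bar x_t)=\mathbf e_0=\Gamma_t$.

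It remains to construct $g$ so that $\nabla_xF(W_t)=\rho\Gamma_t$ for every $t\le T$. Then $x_t=\bar x_t$, which proves the claim.

*The lower level.* Use (D.1) with one block $u^t\in\mathbb R^N$ for each $n<t\le T$. On each block, let $(Au)_i=u_i-\frac12u_{i-1}$ with $u_0=0$, and let $\mathbf e$ be the first basis vector. Put

$$V^t=\chi\Big(\frac{\|x-\bar x_t\|^2}{\lambda^2}\Big)\Big[c_0\lambda^2\chi\Big(\frac{\|u^t\|^2}{\lambda^2}\Big)\mathbf e+\chi\Big(\frac{\|u^t\|^2}{U_t^2}\Big)\langle d_t,x-\bar x_t\rangle\,\mathbf n_t\Big].$$

The parameters will satisfy $U_t\ge\lambda$, $\|d_t\|\le c_0\lambda^2/U_t$ and $\|\mathbf n_t\|=1$.

Every such choice is admissible. The $x$-supports of the $V^t$ are disjoint, and each contains only its own point of the trajectory. Consider one of the two summands of $V^t$, with $U=\lambda$ for the first and $U=U_t$ for the second. It is supported in $\|u^t\|\le2U$, and its derivatives of order $i\le3$ are at most $Cc_0\lambda^{3-i}/U$.

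Hence $\|\partial_uV\|\le Cc_0\le1/4$. Also, the derivatives of order $i\le3$ of $\langle Au^t,V^t\rangle$ and $\|V^t\|^2$ are at most $C\lambda^{3-i}$. So $\nabla^2g$ and $\nabla^3g$ are bounded by a numerical constant.

*Choosing the parameters.* For $t\le n$, all $V^s$ vanish near $\bar x_t$, so $\nabla_xF(W_t)=\rho\Gamma_t$. Now let $t>n$, and suppose that the method has followed $\bar x$ up to time $t$. No earlier answer depends on the parameters of blocks $s\ge t$, and block $t$ has had zero gradient.

At $x=\bar x_t$, the second summand of $V^t$ vanishes for every $u^t$. So the $N$ queries of iteration $t$ do not depend on $(U_t,d_t,\mathbf n_t)$. Each query reveals at most one more coordinate of $u^t$. The last query therefore has $u^t_N=0$.

Let $R^t$ be block $t$ of the residual at this query, and set $U_t=\max\{\lambda,\|u^t\|\}$. We claim that

$$\|R^t\|\ge2^{-N}c_0\lambda U_t.\tag{D.3}$$

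If $\|u^t\|\le\lambda$, telescoping gives

$$\sum_{i=1}^N2^{i-N}R^t_i=u^t_N-2^{1-N}c_0\lambda^2=-2^{1-N}c_0\lambda^2,$$

and Cauchy–Schwarz gives (D.3). Otherwise $\|R^t\|\ge U_t/2-c_0\lambda^2\ge U_t/4$, which also gives (D.3).

Now set

$$\mathbf n_t=\frac{R^t}{\|R^t\|},\qquad d_t=\frac{\rho\,(\Gamma_t-\nabla f(\bar x_t))}{\|R^t\|}.$$

By (D.3) and the definition of $\lambda$,

$$\|d_t\|\le\frac{3\cdot2^N\rho}{c_0\lambda U_t}=\frac{c_0\lambda^2}{U_t},$$

so this choice is allowed. Finally, $\nabla_1g(\bar x_t,z_t)=-\|R^t\|d_t$. Equation (D.2) then gives $\nabla_xF(W_t)=\rho\Gamma_t$, which completes the induction. ∎

## E Proof of Proposition 4.11

Let $y^*(x)$ be the lower-level solution, and put $d_t=(y_t-z_t)/\rho$. Let $\bar H_t,\bar B_t$ be the averages of $H,B$ along the segment from $(x_t,z_t)$ to $(x_t,y_t)$. Then

$$d_{t+1}=(I-\eta\bar H_t)d_t-\eta\nabla_2f(x_t,y_t),\qquad\hat D_t:=\nabla_xF(W_t)/\rho=\nabla_1f(x_t,y_t)+\bar B_t^\top d_t .$$

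Strong convexity and $\|d_0\|\le2$ give $\|d_t\|\le C$.

Let $d^*(x)=-H^{-1}\nabla_2f$, evaluated at $(x,y^*(x))$. This map is Lipschitz, and $\nabla\Phi=\nabla_1f+B^\top d^*$. Put $D_t=\nabla\Phi(x_t)$, $e_t=\|z_t-y^*(x_t)\|$ and $e'_t=\|d_t-d^*(x_t)\|$. Then

$$\begin{aligned}e_{t+1}&\le(1-\eta\mu)e_t+C\nu\|\hat D_t\|,\\ e'_{t+1}&\le(1-\eta\mu)e'_t+C\big(e_t+\rho+\nu\|\hat D_t\|\big),\\ \|\hat D_t-D_t\|&\le C(e_t+e'_t+\rho).\end{aligned}$$

Young's inequality gives $\|\hat D-D\|_n\le C\big(1+\rho\sqrt{n+1}+\nu\|\hat D\|_n\big)$. For a small constant $\nu$, this implies

$$\|\hat D-D\|_n\le\tfrac12\|D\|_n+C\big(1+\rho\sqrt{n+1}\big).$$

The descent argument of Appendix C, with step $\nu$, now yields $\|D\|_n^2\le C\big(1/\nu+\rho^2(n+1)\big)$. Taking $n=T-1$ proves the proposition. ∎
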